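# Bandit Linear Quadratic Control under Adaptive Disturbances

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bandit control of a linear system with adversarial quadratic costs admits $\tilde O(\sqrt T)$ regret when the disturbances are fixed in advance. Disturbances caused by model error or by an opponent depend on the state, and this guarantee does not cover them.

We determine the minimax regret of the bandit LQ problem against such adaptive disturbances. The result covers every controllable, fully observed system with at least two states and independent inputs, and every subspace through which the disturbances enter. Up to logarithmic factors, the regret is $\sqrt T$, $T^{2/3}$, $T^{3/4}$ or $T$, and a rank computation decides which.

For disturbances that enter through the actuators, we also characterize the families of tracking costs that can be learned. A linear-algebraic condition separates $\tilde\Theta(\sqrt T)$ from $\Theta(T)$. Finally, slowly varying quadratic costs can be learned in every system. One efficient second-order controller, equipped with different probing experiments, attains all the upper bounds.

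## 1 Introduction

Bandit nonstochastic control is a repeated game on a linear system
$$x_{t+1}=Ax_t+Bu_t+w_t. \tag{1}$$
In round $t$ the controller sees $x_t$ and chooses $u_t$. It learns the number $c_t(x_t,u_t)$ and nothing else about the cost $c_t$. An adversary supplies the costs and the disturbances $w_t$. The controller is compared with the best policy in a class $\mathcal M$, run on the same costs and disturbances:
$$\mathrm{Regret}_T=\sum_{t=1}^Tc_t(x_t,u_t)-\min_{M\in\mathcal M}\sum_{t=1}^Tc_t(x_t^M,u_t^M).$$

Suggala, Sun, Netrapalli and Hazan (2024) obtained $\tilde O(\sqrt T)$ regret for linear quadratic (LQ) costs and arbitrary bounded disturbances. Their control theorem requires the disturbances to be fixed before the game. This excludes $w_t=f_t(x_t)$, and with it friction, linearization error and the reactions of other agents. With full information the restriction is unnecessary: polylogarithmic regret is attainable against adaptive adversaries (Simchowitz, 2020).

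We ask what can be learned from bandit feedback when the costs are fixed in advance but the disturbance reacts to the state.

### 1.1 Our contributions to the bandit LQ problem

Let the disturbances lie in a subspace $\mathcal W$ of dimension $k\ge1$. Let $\mathcal B$ be the range of $B$, and let $h$ be its codimension. The disturbances are *matched* if $\mathcal W\subseteq\mathcal B$.

> **Contribution 1.** The minimax regret of the bandit LQ problem with adaptive disturbances is given by Table 1 (Theorems 7 and 9).

| | matched | unmatched |
|---|---|---|
| $h=0$ | $\tilde\Theta(\sqrt T)$ | does not occur |
| $h=1,\ k=1$ | $\tilde\Theta(T^{2/3})$ | $\tilde\Theta(\sqrt T)$ |
| $h=1,\ k\ge2$ | $\tilde\Theta(T^{3/4})$ | $\Theta(T)$ |
| $h\ge2$ | $\Theta(T)$ | $\Theta(T)$ |

*Table 1: Each entry holds for every system of the given type.*

For example, consider the double integrator, whose input acts on the velocity. A disturbance on the position gives $\sqrt T$, one on the velocity gives $T^{2/3}$, and both together give $T$. When $h\ge2$, linear regret is forced by a scalar disturbance that looks i.i.d. to the controller.

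### 1.2 Our contributions to tracking and to slowly varying costs

Structure in the costs can restore learnability in any dimension. Write $z=(x,u)$ and consider tracking costs
$$c_t(z)=z^\top(S_0+S_t)z+a_t^\top z+b_t,\qquad S_t\in\mathcal S. \tag{2}$$
The matrix $S_0$ and the linear space $\mathcal S$ of symmetric matrices are known. The parameters $S_t,a_t,b_t$ are not. Define
$$V_i=\mathrm{range}[B,AB,\dots,A^{i-1}B]\times\mathbb R^{d_u},\qquad U_i=V_{i-1}+(A^{i-1}\mathcal W\times\{0\}),$$
where $V_0=\{0\}\times\mathbb R^{d_u}$.

**Definition 1 (Identifiable weights).** The space $\mathcal S$ is *identifiable* if, for every $i\ge1$, every $S\in\mathcal S$ whose bilinear form vanishes on $V_i\times V_i$ satisfies $SU_i=\{0\}$.

> **Contribution 2.** Under matched adaptive disturbances, the minimax regret for (2) is $\tilde\Theta(\sqrt T)$ if $\mathcal S$ is identifiable, and $\Theta(T)$ otherwise (Theorems 6 and 9).

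The space $\mathcal S=\{0\}$ is always identifiable. Thus an unknown moving target with known weights admits $\tilde O(\sqrt T)$ regret in every system, under any bounded matched model error. Diagonal weights are identifiable whenever the $V_i$ are coordinate subspaces, as in a chain of integrators.

> **Contribution 3.** For every $\mathcal W$, quadratic costs of variation $V=\sum_t\|c_{t+1}-c_t\|^2$ admit regret $\tilde O(\sqrt T+V)$. For $\sqrt T\le V\le T$, this is tight in all the linear cases of Table 1 (Theorems 8 and 9).

### 1.3 Related works

**Bandit control.** Cassel and Koren (2020) and Gradu, Hallman and Hazan (2020) introduced the problem. Sun, Newman and Hazan (2023) proved $\tilde O(\sqrt T)$ regret for semi-adversarial noise. Suggala et al. (2024) removed the stochastic component, and Sun and Lu (2024) allowed strongly convex smooth costs. These control guarantees assume stochastic or oblivious disturbances. The underlying optimization theorem of Suggala et al. permits an adversary that lags by the whole memory length. Our adversary sees the current state.

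**Adaptive adversaries.** We compare policies on the realized disturbances, as in the full-information results of Simchowitz (2020) and Xu (2026). If the adversary is instead rerun against each comparator, sublinear bandit regret is impossible in general (Arora, Dekel and Tewari, 2012). Matched state-dependent uncertainty is a standard model in adaptive control; see Boffi, Tu and Slotine (2021).

**Techniques.** Our update is a variant of Online Newton Step (Hazan, Agarwal and Kale, 2007) and of its control version (Simchowitz, 2020). Treating memory as delay appears in Foster and Simchowitz (2020) and Abdullah et al. (2026). We use the interleaved learners of Weinberger and Ordentlich (2002) and the auxiliary iterates of Nemirovski et al. (2009). Ghai et al. (2023) explore in the input space, and Lemma 5 is a form of the sequential adjustment used in causal inference (Robins, 1986). The new ingredients are the decomposition of the gradient by the time at which the adversary commits to each term, the probes that estimate these terms, and Lemma 10.

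### 1.4 Paper organization

Section 2 gives the setting. Section 3 describes the controller and applies it to tracking. Section 4 treats the LQ problem, and Section 5 states the lower bounds. Proofs that are not given in place are in the appendices.

### 1.5 Notations

We write $|\cdot|$ for Euclidean norms and $\|\cdot\|$ for operator norms. For a polynomial, $\|\cdot\|$ is the norm of its coefficient vector. The constants $c,C>0$ may change from line to line. They depend on the system, the cost class and the policy radius $R$, but not on $T$. The symbols $\tilde O,\tilde\Omega,\tilde\Theta$ also hide powers of $\log T$. The horizon is sufficiently large throughout.

## 2 Preliminaries

**Assumption 1 (System).** The pair $(A,B)$ is known and controllable, with $d_x\ge2$ states and $d_u$ inputs. The matrix $B$ has full column rank, $\mathcal W$ is known, and $x_1=0$.

**Assumption 2 (Adversary).** The costs are fixed before the game. The disturbance $w_t\in\mathcal W$ satisfies $|w_t|\le1$. It is a possibly randomized function of $x_{1:t}$, $u_{1:t-1}$ and the cost sequence.

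**Assumption 3 (Costs).** Fix $0<\alpha<1<\beta$. *LQ costs* have the form $x^\top Q_tx+u^\top R_tu$ with $\alpha I\preceq Q_t,R_t\preceq\beta I$. *Tracking costs* have the form (2), with $\alpha I\preceq S_0+S_t\preceq\beta I$ and $|a_t|,|b_t|\le\beta$. Here $S_0=\mathrm{diag}(Q_0,R_0)$ and $\alpha I\prec S_0\prec\beta I$. Cost values are observed exactly.

Let $\nu$ be the least $i$ with $V_i=\mathbb R^{d_x+d_u}$. The Brunovsky normal form gives a gain $K$ such that $A_K=A+BK$ satisfies $A_K^\nu=0$. Put $v_t=u_t-Kx_t$. With all signals zero before round 1,
$$z_t=z_t^K+\sum_{j=0}^{\nu}G_jv_{t-j},\qquad G_0=\begin{pmatrix}0\\ I\end{pmatrix},\qquad G_j=\begin{pmatrix}I\\ K\end{pmatrix}A_K^{j-1}B. \tag{3}$$
The term $z_t^K$ is a bounded function of $w_{t-\nu:t-1}$, and $V_i=\mathrm{range}[G_0,\dots,G_i]$.

**Definition 2 (Policy class; Agarwal et al., 2019).** The class $\mathcal M(m,R)$ consists of the policies $v_t=\sum_{j=1}^mM^{[j]}w_{t-j}$ with $\sum_j\|M^{[j]}\|\le R$. We view $M$ as a vector and write $v_t=Y_tM$.

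We take $R$ to be a sufficiently large constant, and $C\log T\le m\le\mathrm{polylog}\,T$. The minimax regret is the infimum over controllers of the supremum over adversaries of $\mathbb E[\mathrm{Regret}_T]$.

The choice of $K$ loses nothing. Consider a policy $u_t=K'x_t+\sum_{j\le L}F_jw_{t-j}$ with $K'$ stabilizing and $\sum_j\|F_j\|=O(1)$. Its coefficients $M^{[j]}$ have bounded sum and decay geometrically beyond lag $L$. Truncating them at lag $L+O(\log T)$ changes the total cost by $O(1)$.

Let $\mathcal F_s$ be generated by the adversary's randomness and by the controller's randomness in rounds before $s$. Both $x_s$ and $w_s$ are $\mathcal F_s$-measurable, although the controller learns $w_s$ only one round later.

## 3 NPC: Newton Probing Controller

The controller maintains nominal inputs $\bar v_t=Y_tM_t$. Let $\bar z_t=(\bar x_t,\bar u_t)$ be the trajectory that (3) assigns to these inputs on the realized disturbances. The gradient of its total cost with respect to $\bar v_s$ is
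$$\lambda_s=\sum_{j=0}^{\nu}G_j^\top\nabla c_{s+j}(\bar z_{s+j}),$$
where terms beyond round $T$ are omitted.

To estimate $\lambda_s$, the controller sometimes launches a *probe*, which overrides the nominal input for at most $D_0=O(1)$ rounds. Set $D=D_0+\nu+2$. A round is *free* if no probe was launched in the preceding $D$ rounds. Probes are launched only in free rounds, and never in the last $D$ rounds.

**Algorithm 1: NPC**

1. Set $a=\alpha/(2+2\|K\|^2)$, $M_1=\dots=M_D=0$, and $\Lambda_s=I$ for $s\le0$.
2. In round $t$, play the input of the running probe if there is one. Otherwise play $v_t=\bar v_t$. (Appendix B.2 adds a small dither here.)
3. At the start of round $s+D-1$, form an estimate $\hat\lambda_s$ and set
$$\Lambda_s=\Lambda_{s-D}+aY_s^\top Y_s,\qquad M_{s+D}=\Pi_{\mathcal M}^{\Lambda_s}\big[M_s-\tfrac12\Lambda_s^{-1}Y_s^\top\hat\lambda_s\big],$$
where the projection is in the $\Lambda_s$-norm.

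Each round takes time polynomial in $m,d_x,d_u$, plus one convex projection. The delay makes $M_t$, $\bar v_t$ and $\bar z_t$ measurable with respect to $\mathcal F_{t-1}$.

**Proposition 3 (NPC regret).** Suppose the inputs played are bounded by a constant, and $\mathbb E[|\hat\lambda_s|^2\mid\mathcal F_s]\le W$ for some $W\ge1$. Then
$$\mathbb E[\mathrm{Regret}_T]\le\tilde O(W)+C\sum_s\mathbb E\big|\mathbb E[\hat\lambda_s-\lambda_s\mid\mathcal F_s]\big|^2+C\sum_s\mathbb E|v_s-\bar v_s|.$$

**Definition 4 (Estimable quantity).** A bounded $\mathcal F_s$-measurable vector $X$ is *estimable at $s$* if some probe, launched in a free round $s$, produces a bounded output whose conditional mean given $\mathcal F_s$ is $X$.

Suppose each $\lambda_s$ is a sum of $O(1)$ terms, each estimable at some round in $[s,s+\nu]$, using $O(1)$ types of probe. In a free round, launch each type with probability $\gamma$, on disjoint events. Estimate a term by its probe's output divided by $\gamma$, or by zero if that probe was not launched.

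Then $W=C/\gamma$. Apart from $O(1)$ final rounds, bias arises only when a round is not free, which has probability $O(\gamma)$. By Jensen's inequality and Proposition 3,
$$\mathbb E[\mathrm{Regret}_T]\le\tilde O(1/\gamma+\gamma T)=\tilde O(\sqrt T)\quad\text{for }\gamma=T^{-1/2}. \tag{4}$$

The adversary can detect a probe after its first round and interfere with it. Under matching, this interference can be removed exactly.

**Lemma 5 (Erasing the adversary).** Suppose $\mathcal W\subseteq\mathcal B$ and $0\le i\le\nu$. The coefficients of the following polynomial are estimable at $s$:
$$\psi_{s,i}(y_0,\dots,y_i)=c_{s+i}\Big(\begin{pmatrix}I\\ K\end{pmatrix}A_K^ix_s+\sum_{j=0}^iG_jy_j\Big).$$

*Proof.* Let $B^+$ be the pseudoinverse of $B$, and let $L=1+\|B^+\|$. Draw $v_s,\dots,v_{s+i}$ independently and uniformly from $[-L,L]^{d_u}$. The cost observed in round $s+i$ is $\psi_{s,i}(y)$, where $y_0=v_{s+i}$ and $y_j=v_{s+i-j}+B^+w_{s+i-j}$ for $j\ge1$.

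Given the past and the simultaneous disturbance, each $y_j$ is uniform on a cube that contains $[-1,1]^{d_u}$. Hence, on $\Omega=[-1,1]^{d_u(i+1)}$, the vector $y$ has the constant density $p=(2L)^{-d_u(i+1)}$, whatever the adversary does. Let $(b_l)$ be the basis of quadratic polynomials dual to the monomials in $L^2(\Omega)$. Then $p^{-1}\psi_{s,i}(y)b_l(y)\mathbf 1\{y\in\Omega\}$ is a bounded unbiased estimate of the $l$-th coefficient. ∎

**Theorem 6 (Tracking regret).** If $\mathcal W\subseteq\mathcal B$ and $\mathcal S$ is identifiable, NPC has expected regret $\tilde O(\sqrt T)$ for tracking costs.

**Proof overview.** Lemma 5 with $i=\nu$ estimates all of $c_t$. This is not enough, because $\lambda_s$ contains products of $\nabla^2c_t$ with disturbances that would have been different during a probe. Each product must be estimated by a probe that starts after the adversary has committed to that disturbance. Later probes reach fewer directions. Identifiability says that they still reach enough.

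## 4 NPC for the LQ problem

**Challenges.** When $h\ge1$ and the disturbances are matched, the space of all LQ weights is not identifiable. If $h=1$, homogeneity of the cost offers a way out. Let $n$ be a unit normal to $\mathcal B$. A probe launched in round $t-1$ stays in a hyperplane $n^\top x_t=\zeta$. It sees the missing entries of $Q_t$ multiplied by $\zeta$, and the adversary tries to keep $\zeta$ near zero.

**Theorem 7 (LQ regret).** For LQ costs, NPC has expected regret

1. $\tilde O(\sqrt T)$ if $h=0$, or if $h=k=1$ and $\mathcal W\not\subseteq\mathcal B$;
2. $\tilde O(T^{2/3})$ if $h=k=1$ and $\mathcal W\subseteq\mathcal B$;
3. $\tilde O(T^{3/4})$ if $h=1$, $k\ge2$ and $\mathcal W\subseteq\mathcal B$.

**Proof overview.** In cases 2 and 3, a dither of amplitude $\gamma$ spreads out $\zeta$ at cost $O(\gamma T)$. Dividing by $\zeta$ gives $W=\tilde O(\gamma^{-3})$. Against a scalar disturbance, a probe lands within $O(|\zeta|)$ of the origin with probability of order $|\zeta|$. There the signal is comparable to the whole cost, which improves $W$ to $O(\gamma^{-2})$.

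**Theorem 8 (Slowly varying costs).** Let $\mathcal W$ and $\mathcal S$ be arbitrary. For LQ or tracking costs with $\sum_t\|c_{t+1}-c_t\|^2\le V$, NPC has expected regret $\tilde O(\sqrt T+V)$. It does not need to know $V$.

## 5 Lower Bounds

**Theorem 9 (Lower bounds).** The minimax regret satisfies the following.

1. It is $\Omega(T)$ in the linear cases of Table 1. In these cases it is $\Omega(V)$ for LQ costs of variation at most $V\in[\sqrt T,T]$.
2. It is $\Omega(T)$ for tracking costs if $\mathcal W\subseteq\mathcal B$ and $\mathcal S$ is not identifiable.
3. For LQ costs with $h=1$ and $\mathcal W\subseteq\mathcal B$, it is $\tilde\Omega(T^{2/3})$ if $k=1$ and $\tilde\Omega(T^{3/4})$ if $k\ge2$.
4. It is always $\tilde\Omega(\sqrt T)$, for both classes of costs.

**Proof idea.** Draw a random cost before the game, and later choose the disturbance in correlation with it. Conditionally on the disturbance, the cost then behaves as though it had been chosen adaptively. The following lemma makes this precise.

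**Lemma 10 (Emulating adaptive costs).** Let $\mathcal C$ be a Euclidean space of quadratic polynomials, and define $\Phi(z)\in\mathcal C$ by $q(z)=\langle q,\Phi(z)\rangle$. For every $C_1$ there are laws $\mu_f$ on a common ball in $\mathcal C$, indexed by $f\in\mathcal C$ with $\|f\|\le C_1$, such that:

1. The mean of $\mu_f$ is $f$.
2. If $\Phi(z)\ne0$, the KL divergence between the laws of $q(z)$ under $\mu_f$ and $\mu_{f'}$ is at most $C(f(z)-f'(z))^2/\|\Phi(z)\|^2$.
3. Let $\pi$ be a law for $y$, and suppose $\mathbb E_\pi f_y=0$. Given $q\sim\mu_0$, one can draw $y$ so that $y\sim\pi$ and $q$ has conditional law $\mu_{f_y}$.

For linear regret, we choose $f_y$ to vanish at every point the controller can still reach, while its mean gradient is nonzero. For the intermediate rates, we penalize the controller when $|\zeta|$ is large and hide a signal when $|\zeta|$ is small.

## 6 Conclusions, discussions, and future work

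With adaptive disturbances, the regret of bandit control depends on how the actuators and the disturbance subspace are placed. Several questions remain.

- **Partial observation and unknown dynamics.** Our results assume a known, fully observed system.
- **Noisy feedback.** The two upper bounds for $h=k=1$ use exact cost values near the origin.
- **Dependence on the system.** The rates are tight in $T$. We have not optimized the dependence on dimension or conditioning.
- **Unmatched tracking.** Contribution 2 covers only $\mathcal W\subseteq\mathcal B$.

## References

- M. Abdullah, G. Iosifidis, S. E. Elayoubi, T. Chahed. Dynamic optimistic constrained OCO with memory via delay equivalence. arXiv:2611.08302, 2026.
- N. Agarwal, B. Bullins, E. Hazan, S. Kakade, K. Singh. Online control with adversarial disturbances. ICML, 2019.
- R. Arora, O. Dekel, A. Tewari. Online bandit learning against an adaptive adversary: from regret to policy regret. ICML, 2012.
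- N. Boffi, S. Tu, J.-J. Slotine. Regret bounds for adaptive nonlinear control. L4DC, 2021.
- A. Cassel, T. Koren. Bandit linear control. NeurIPS, 2020.
- D. Foster, M. Simchowitz. Logarithmic regret for adversarial online control. ICML, 2020.
- U. Ghai, A. Gupta, W. Xia, K. Singh, E. Hazan. Online nonstochastic model-free reinforcement learning. NeurIPS, 2023.
- P. Gradu, J. Hallman, E. Hazan. Non-stochastic control with bandit feedback. NeurIPS, 2020.
- E. Hazan, A. Agarwal, S. Kale. Logarithmic regret algorithms for online convex optimization. Machine Learning, 2007.
- A. Nemirovski, A. Juditsky, G. Lan, A. Shapiro. Robust stochastic approximation approach to stochastic programming. SIAM J. Optimization, 2009.
- J. Robins. A new approach to causal inference in mortality studies with a sustained exposure period. Mathematical Modelling, 1986.
- M. Simchowitz. Making non-stochastic control (almost) as easy as stochastic. NeurIPS, 2020.
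- A. Suggala, Y. J. Sun, P. Netrapalli, E. Hazan. Second order methods for bandit optimization and control. COLT, 2024.
- Y. J. Sun, Z. Lu. Tight rates for bandit control beyond quadratics. arXiv:2410.00993, 2024.
- Y. J. Sun, S. Newman, E. Hazan. Optimal rates for bandit nonstochastic control. arXiv:2305.15352, 2023.
- M. Weinberger, E. Ordentlich. On delayed prediction of individual sequences. IEEE Trans. Information Theory, 2002.
- Y. Xu. Online control via counterfactual tracking. arXiv:2607.13029, 2026.

## Appendix A. Regret of NPC: Proof of Proposition 3

**A deterministic inequality.** Run the update of Algorithm 1 with arbitrary vectors $g_s$ in place of $\hat\lambda_s$. Fix $M\in\mathcal M$. Put $\delta_s=Y_s(M_s-M)$ and $\varrho_s=\mathrm{tr}(Y_s\Lambda_s^{-1}Y_s^\top)$. The projection inequality gives
$$|M_{s+D}-M|_{\Lambda_s}^2\le|M_s-M|_{\Lambda_{s-D}}^2+a|\delta_s|^2-\langle g_s,\delta_s\rangle+\tfrac14\varrho_s|g_s|^2.$$
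Summing along each residue class modulo $D$ yields
$$\sum_s\big(\langle g_s,\delta_s\rangle-a|\delta_s|^2\big)\le D|M|^2+\tfrac14\sum_s\varrho_s|g_s|^2. \tag{5}$$
Since $a\varrho_s\le\log(\det\Lambda_s/\det\Lambda_{s-D})$, we have $\sum_s\varrho_s=\tilde O(1)$. Also, $\varrho_s$ is $\mathcal F_s$-measurable. If $\mathbb E[|g_s|^2\mid\mathcal F_s]\le CW$, the supremum of (5) over $M$ therefore has expectation $\tilde O(W)$.

**Regret decomposition.** All trajectories are bounded. By (3), replacing $z_t$ with $\bar z_t$ changes the total cost by at most $C\sum_s|v_s-\bar v_s|$. Since $\delta_s=[-K,\ I](\bar z_s-z_s^M)$, strong convexity gives
$$\sum_t\big(c_t(\bar z_t)-c_t(z_t^M)\big)\le\sum_s\big(\langle\lambda_s,\delta_s\rangle-2a|\delta_s|^2\big).$$
Define $\ell_s(M)=\langle\lambda_s-\hat\lambda_s,Y_sM\rangle+a|Y_s(M-M_s)|^2$. The right side equals
$$\sum_s\big(\langle\hat\lambda_s,\delta_s\rangle-a|\delta_s|^2\big)+\sum_s\big(\ell_s(M_s)-\ell_s(M)\big).$$
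Inequality (5) bounds the first sum.

**The estimation error.** Let $M_s'$ be the iterates of a second copy of the update, driven by $g_s'=\lambda_s-\hat\lambda_s+2aY_s(M_s'-M_s)$. They are $\mathcal F_s$-measurable. Expanding the quadratic gives
$$\ell_s(M_s')-\ell_s(M)=\langle g_s',Y_s(M_s'-M)\rangle-a|Y_s(M_s'-M)|^2.$$
By (5), the supremum over $M$ of the sum of these terms has expectation $\tilde O(W)$. Finally, let $b_s=\mathbb E[\lambda_s-\hat\lambda_s\mid\mathcal F_s]$. Then
$$\mathbb E[\ell_s(M_s)-\ell_s(M_s')\mid\mathcal F_s]=\langle b_s,Y_s(M_s-M_s')\rangle-a|Y_s(M_s-M_s')|^2\le\frac{|b_s|^2}{4a}.$$
Adding the bounds proves the proposition. ∎

## Appendix B. Construction of the probes (Sections 3 and 4)

### B.1 Proof of Theorem 6

Fix $t=s+j$ with $0\le j\le\nu$, and let $H_t=\nabla^2c_t$. For $1\le i\le j$ define
$$\iota_i=G_{i-1}\bar v_{t-i+1}+G_iB^+w_{t-i}.$$
This vector is $\mathcal F_{t-i}$-measurable. It lies in $U_i$, because $A_K^{i-1}w-A^{i-1}w\in\mathrm{range}[B,\dots,A^{i-2}B]$. Put $p=\binom IKA_K^j\bar x_s+G_j\bar v_s$. Then $\bar z_t=p+\sum_{i=1}^j\iota_i$, so
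$$G_j^\top\nabla c_t(\bar z_t)=G_j^\top\nabla c_t(p)+\sum_{i=1}^jG_j^\top H_t\iota_i. \tag{6}$$

If $s$ is free, then $x_s=\bar x_s$. The first term is then $\nabla_{y_j}\psi_{s,j}(0,\dots,0,\bar v_s)$, which is estimable at $s$ by Lemma 5.

The Hessian of $\psi_{t-i,i}$ determines the restriction of $H_t$ to $V_i\times V_i$. By identifiability, the map $H_t|_{U_i}$ is a fixed affine function of this restriction. Hence $G_j^\top H_t\iota_i$ is estimable at $t-i\in[s,s+\nu]$. The theorem follows from (4). ∎

If $h=0$, then $\nu=1$ and every $\mathcal S$ is identifiable. This proves Theorem 7 for $h=0$.

In B.2 and B.3 we have $h=1$, so $\nu=2$. Let $n$ be a unit normal to $\mathcal B$. By controllability, $g=B^\top A^\top n$ is nonzero.

### B.2 Proof of Theorem 7, cases 2 and 3

**The missing term.** In (6), only the terms with $i=1$ used identifiability. Since $\iota_1\in V_1$, Lemma 5 estimates the projection of $H_t\iota_1$ onto $V_1$. The remaining component is $2(n^\top Q_tw_{t-1})(n,0)$. We have $G_1^\top(n,0)=0$ and $G_2^\top(n,0)=g$. So the only part of $\lambda_s$ that B.1 does not estimate is
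$$2\,(n^\top Q_{s+2}w_{s+1})\,g. \tag{7}$$

**Dither.** Keep the probes of B.1, each at rate $\gamma$. Outside probes, play $v_s=\bar v_s+\gamma\xi_sg/|g|^2$, where $\xi_s$ is uniform on $[-1,1]$ and independent of the launch decisions. This costs $O(\gamma T)$ and adds a bias of $O(\gamma)$ to the first term of (6).

Put $\zeta=n^\top Ax_{s+1}$, which equals $n^\top x_{s+2}$. Given $\mathcal F_s$ and that round $s+1$ is free, $\zeta$ is uniform on an interval of length $2\gamma$. Under this conditioning,
$$\Pr(|\zeta|<2\gamma^2)\le2\gamma,\qquad\mathbb E\frac{\mathbf 1\{|\zeta|\ge2\gamma^2\}}{|\zeta|}\le\frac{C\log(1/\gamma)}{\gamma}. \tag{8}$$

**The additional probe.** If round $s+1$ is free and $|\zeta|\ge2\gamma^2$, launch the following probe with probability $\gamma^2/|\zeta|\le1/2$. Use orthonormal coordinates on $\mathcal W$, and draw $\eta$ uniformly from $[-2,2]^k$. Choose $u_{s+1}$ so that $Ax_{s+1}+Bu_{s+1}=\zeta n+\eta$, and play $u_{s+2}=0$.

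With $y=\eta+w_{s+1}$ and $Q=Q_{s+2}$, the observed cost is
$$Z=\zeta^2n^\top Qn+2\zeta\,n^\top Qy+y^\top Qy.$$
Set $r=\min(1,|\zeta|)$ if $k=1$, and $r=1$ otherwise. The density of $y$ on $[-r,r]^k$ is $4^{-k}$, and odd monomials integrate to zero there. Consequently
$$\hat X=\frac{3\cdot2^{k-1}}{\zeta r^{k+2}}\,Z\,y\,\mathbf 1\{y\in[-r,r]^k\}$$
is unbiased, given $\mathcal F_{s+1}$, for the projection of $Qn$ onto $\mathcal W$. Estimate (7) by $2\langle\hat X,w_{s+1}\rangle g$ divided by the launch probability, and by zero if there is no launch.

**Variance.** For $k\ge2$ we have $|\hat X|\le C/|\zeta|$. The weighted estimate has second moment at most $C/(\gamma^2|\zeta|)$. Averaging with (8) gives $W=\tilde O(\gamma^{-3})$.

For $k=1$, the event $|y|\le r$ has probability $r/2$, and $Z\le C\zeta^2$ on it. Since $\zeta$ is bounded, $\mathbb E\hat X^2\le C\zeta^2/r^3\le C/|\zeta|$. Weighting gives $W=C\gamma^{-2}$.

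**Assembling the bound.** By (8), each round launches a probe with probability $\tilde O(\gamma)$. Ignoring the event $|\zeta|<2\gamma^2$ adds a bias of $O(\gamma)$. Proposition 3 therefore gives regret $\tilde O(W+\gamma T)$. Take $\gamma=T^{-1/3}$ for $k=1$, and $\gamma=T^{-1/4}$ for $k\ge2$. ∎

### B.3 Proof of Theorem 7, the unmatched case

Write $\mathcal W=\mathrm{span}(e)$ with $n^\top e=1$. Let $\Pi=I-en^\top$ and $\zeta_t=n^\top x_t$, so that $x_t=\Pi x_t+\zeta_te$. Since $\Pi e=0$, the input $u_{t-1}$ can set $\Pi x_t$ to any point of $\mathcal B$. The coordinate $\zeta_t$ is $\mathcal F_{t-1}$-measurable.

Let $\xi,\xi'$ be independent vectors of random signs. If $t$ is free, playing $\bar v_t+\xi$ makes $c_t(z_t)\xi$ unbiased for $G_0^\top\nabla c_t(\bar z_t)$. If $t-1$ is free, playing $\bar v_{t-1}+\xi'$ and then $\bar v_t+\xi$ makes $c_t(z_t)(\xi,\xi')$ unbiased for $[G_0,G_1]^\top\nabla c_t(\bar z_t)$. Here we use that $c_t$ is quadratic and $\bar z_t$ is $\mathcal F_{t-1}$-measurable.

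These probes cover the terms $j=0,1$ of $\lambda_s$, and the directions in $V_1$ for $j=2$. With $t=s+2$, it remains to estimate
$$e^\top Q_t\bar x_t=(n^\top\bar x_t)\,e^\top Q_te+e^\top Q_t\Pi\bar x_t.$$

The first term is estimable at $t-1$. If that round is free, then $\zeta_t=n^\top\bar x_t$. Set $\Pi x_t=0$ and $u_t=0$, observe $\zeta_t^2e^\top Q_te$, and divide by $\zeta_t$. Output zero if $\zeta_t=0$. The output is exact and bounded.

For the second term, $\Pi\bar x_t=\Pi(A_K\bar x_{t-1}+B\bar v_{t-1})$ is $\mathcal F_s$-measurable. It therefore suffices to estimate $B^\top Q_te$ at $s$. Choose $v_s$ to be a large constant multiple of $g$, so that $\zeta_t\ge1$ for all disturbances. In round $t-1$, draw $\xi$ and set $\Pi x_t=B\xi$. Then play $u_t=0$. The output $c_t(z_t)\xi/(2\zeta_t)$ is bounded and has mean $B^\top Q_te$ given $\mathcal F_{t-1}$. Now apply (4). ∎

### B.4 Proof of Theorem 8

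Choose points $p_1,\dots,p_J$ on which interpolation by quadratic polynomials is uniquely solvable. By continuity, there is $r>0$ such that the interpolation operator stays uniformly bounded when each point moves by at most $r$. Choose a constant $L$ with $|z_t^K|\le Lr$ for all disturbances.

A probe launched in round $t$ spends $\nu+1$ rounds on each $p_l$. It uses fixed inputs for which the sum in (3) equals $Lp_l$ in the last of these rounds. It thus observes a cost within distance $Lr$ of $Lp_l$.

The interpolant $\hat c$ of these observations satisfies $\|\hat c-c_t\|\le C\Delta_t$, where $\Delta_t=\sum_{l<D}\|c_{t+l+1}-c_{t+l}\|$. Use $\nabla\hat c(\bar z_t)$ as the output for $\nabla c_t(\bar z_t)$. The additional squared bias sums to at most $C\sum_t\Delta_t^2\le CV$. The derivation of (4) gives $\tilde O(\sqrt T+V)$. ∎

## Appendix C. Lower bounds: Proof of Theorem 9 (Section 5)

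### C.1 Proof of Lemma 10

Let $\mu_0$ be uniform on a ball of radius $r$. Let $g$ be a smooth radial function, supported in the ball of radius $r/2$, with $\mu_0$-mean one and $\|\nabla g\|\le C/r$. Choose $r$ so that $|\langle f,\nabla g\rangle|\le1/2$ whenever $\|f\|\le C_1$. Define
$$\frac{d\mu_f}{d\mu_0}(q)=1-\langle f,\nabla g(q)\rangle.$$
Integration by parts shows that $\mu_f$ has mass one and mean $f$.

Put $\phi=\Phi(z)/\|\Phi(z)\|$. Derivatives orthogonal to $\phi$ integrate to zero over the slices orthogonal to $\phi$. Thus $\langle q,\phi\rangle$ has density $p_0-\langle f,\phi\rangle g_1'$, where $p_0$ and $g_1$ are the marginal densities of $\mu_0$ and $g\mu_0$. By symmetry, neither depends on $\phi$. This density is at least $p_0/2$, which is bounded below on the support of $g_1$. The $\chi^2$ divergence, and hence the KL divergence, is at most $C\langle f-f',\phi\rangle^2$.

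For the last claim, draw $y$ with density $1-\langle f_y,\nabla g(q)\rangle$ relative to $\pi$. This integrates to one because $\mathbb E_\pi f_y=0$. The joint law is $\pi(dy)\,\mu_{f_y}(dq)$. ∎

### C.2 Blocks, baseline and comparators

Let $\mathcal C$ consist of the forms $x^\top Qx+u^\top Ru$ for LQ costs, and of the polynomials $z^\top Sz+a^\top z+b$ with $S\in\mathcal S$ for tracking costs. Then $\|\Phi(z)\|\ge c|z|^2$ in the first case and $\|\Phi(z)\|\ge c$ in the second. Let $c_0(z)=z^\top S_0z$, with $S_0=I$ for LQ costs. We may assume that the controller's inputs are square integrable, since otherwise its expected regret is infinite.

**Blocks.** Fix a lag $1\le i\le\nu$ and a length $L>2\nu$. Let $N=\lfloor T/L\rfloor-2$. For $1\le b\le N$, put $s_b=bL$ and $t_b=s_b+i$. The cost is $c_0+\rho q_b$ in round $t_b$, and $c_0$ in all other rounds. It satisfies Assumption 3 when $\rho$ is below a small constant.

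Disturbances occur only in the rounds $s_b$. The disturbance $w_{s_b}$ has conditional mean zero and is determined by the past and an outcome $y_b\sim\pi$. Given $y_b=y$, the law of $q_b$ is $\mu_{f_y}$. The polynomial $f_y$ may depend on the past and on a hidden variable $\theta$.

If $\mathbb E_\pi f_y=0$, Lemma 10 realizes this process with i.i.d. costs drawn before the game. If the process does not depend on the controller's actions, all of it can be drawn in advance. Either way, Assumption 2 holds. Given the past and $y_b$, the point $z_{t_b}$ is independent of $q_b$. Its expected cost is therefore $c_0(z_{t_b})+\rho f_{y_b}(z_{t_b})$.

**Baseline.** Let $P$ solve the discrete Riccati equation for $c_0$, with optimal gain $K_\star$. Put $A_\star=A+BK_\star$, $\Sigma=R_0+B^\top PB$ and $\tilde u_t=u_t-K_\star x_t$. Completing the square gives
$$c_0(z_t)=|\tilde u_t|_\Sigma^2+x_t^\top Px_t-x_{t+1}^\top Px_{t+1}+2w_t^\top P(Ax_t+Bu_t)+w_t^\top Pw_t. \tag{9}$$

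One construction uses a vector $a$ and scalar outcomes of mean zero. In all the others, $a=0$. Define
$$J(u)=\mathbb E\Big[\sum_tc_0(z_t)+\rho\sum_by_b\,a^\top z_{t_b}\Big].$$
Let $G_j^\star$ be defined as in (3), with $K_\star$ in place of $K$. The *baseline* $u^\star$ has
$$\tilde u^\star_{t_b-j}=-\tfrac\rho2\,y_b\,\Sigma^{-1}G_j^{\star\top}a\quad(0\le j<i),$$
and $\tilde u_t^\star=0$ in all other rounds. Let $\mathrm{Dev}=\sum_{t\le t_N}\mathbb E|\tilde u_t-\tilde u_t^\star|^2$. We claim that, for $L$ above a constant,
$$J(u)-J(u^\star)\ge c\,\mathrm{Dev}-C,\qquad\sum_{t\le t_N+1}\mathbb E|x_t-x_t^\star|^2\le C\,\mathrm{Dev}. \tag{10}$$

The second bound follows from the stability of $A_\star$. For the first, sum (9) through round $t_N$. The cross terms involving $w_t$ have mean zero. Inputs up to round $s_b$ are uncorrelated with $y_b$. Completing the square in the other $i$ inputs that affect $z_{t_b}$ leaves
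$$\sum_{t\le t_N}\mathbb E|\tilde u_t-\tilde u_t^\star|_\Sigma^2-\mathbb E\,x_{t_N+1}^\top Px_{t_N+1},$$
plus a term common to $u$ and $u^\star$.

At least $L$ undisturbed rounds remain. They cost at least $x_{t_N+1}^\top P_Lx_{t_N+1}$, where the finite-horizon Riccati matrix $P_L$ tends to $P$. For the baseline they cost $O(1)$. Since $\mathbb E|x_{t_N+1}|^2\le C(1+\mathrm{Dev})$, the claim follows.

**Comparators.** Each construction specifies a linear functional $\ell$ on $\mathcal W$. Put $\chi_b=\ell(w_{s_{b-1}})$, with $\chi_1=0$. Given a vector $\tau\in\mathbb R^{d_x+d_u}$, choose inputs for rounds $t_b-\nu,\dots,t_b$ whose response in (3) at round $t_b$ is $\chi_b\tau$. This response vanishes outside $[t_b-\nu,t_b+\nu]$.

Adding these responses to the baseline defines a time-invariant policy $u^\tau$ with $z^\tau_{t_b}=z^\star_{t_b}+\chi_b\tau$. By Section 2, for $|\tau|\le1$ it belongs to $\mathcal M$ up to $O(1)$ in total cost. The computation above also gives
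$$J(u^\tau)-J(u^\star)\le C|\tau|^2N+C. \tag{11}$$
This remains true if the direction of $\tau$ depends on $\theta$.

### C.3 Linear regret: parts 1 and 2

Let $y$ be uniform on $\{-1,0,1\}$ and put $\varphi(y)=3y^2-2$. Then $\mathbb E\varphi=\mathbb E[y\varphi]=0$ and $\mathbb E[y^2\varphi]=\mathbb Ey^2=2/3$.

Write $s=s_b$, and let $z^\star(y)$ be the baseline point in round $t_b$ when $y_b=y$. Whenever $|x_s|\le\eta$, for a small constant $\eta$, we construct disturbances $w(y)$ and bounded polynomials $p_y\in\mathcal C$ such that:

- **(a)** $\mathbb Ew(y)=0$, $\ell(w(y))=y$ and $\mathbb Ep_y=0$;
- **(b)** $p_y$ vanishes on $(A^ix_s+A^{i-1}w(y),0)+V_i$, the set of points reachable in round $t_b$;
- **(c)** the vector $\Gamma=\mathbb E_y\nabla p_y(z^\star(y))$ satisfies $c\le|\Gamma|\le C$.

In each case $e\in\mathcal W$ has norm $1/2$, and $\ell(e)=1$. Unless stated otherwise, $i=1$, $a=0$ and $w(y)=ye$.

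**LQ costs, $h\ge2$, $e\in\mathcal B$.** Take a unit vector $n$ orthogonal to $\mathcal B$ and to $Ax_s$. Set $p_y=y\,(n^\top x)(e^\top x)$. Then (a) and (b) hold, and $\Gamma=\frac23|e|^2(n,0)$.

**LQ costs, $h\ge2$, $e\notin\mathcal B$.** Take a skew-symmetric matrix $O$ with $O\mathcal B=\{0\}$ and $Oe\ne0$. It exists because $h\ge2$. Set
$$p_y=\varphi(y)\,\big(x^\top O(Ax_s+ye)\big)(e^\top x).$$
The moments of $\varphi$ give (a), and skew-symmetry gives (b). The gradient at $z^\star(y)$ is $\varphi(y)$ times a quadratic in $y$ with leading coefficient $|e|^2(Oe,0)$. Hence $\Gamma=\frac23|e|^2(Oe,0)$.

**LQ costs, $h=1$, $k\ge2$, unmatched.** Let $n$ be a unit normal to $\mathcal B$. Choose $e\in\mathcal W\cap\mathcal B$ and $e'\in\mathcal W$ with $n^\top e'=1$, and take $\ell(e')=0$. Set
$$w(y)=ye-\varphi(y)(n^\top Ax_s)e',\qquad p_y=y\,(n^\top x)(e^\top x).$$
For small $\eta$ we have $|w(y)|\le1$. If $y=\pm1$, then $n^\top x_{s+1}=0$ for every input, and $p_0=0$. So (a) and (b) hold, and again $\Gamma=\frac23|e|^2(n,0)$.

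**Tracking costs, $\mathcal S$ not identifiable.** Take $i$ and $S$ that violate Definition 1. With $z_0=(A^ix_s,0)$, set $p_y=y\,(z-z_0)^\top S(z-z_0)$. By matching, the reachable set is $z_0+V_i$, so (a) and (b) hold. Moreover,
$$\Gamma=\tfrac43S\Big(\begin{pmatrix}I\\ K_\star\end{pmatrix}A_\star^{i-1}e-\rho\,\Xi a\Big),\qquad\Xi=\tfrac12\sum_{j<i}G_j^\star\Sigma^{-1}G_j^{\star\top}.$$
The range of $\Xi$ is $V_{i-1}$, and the first vector in parentheses equals $(A^{i-1}e,0)$ modulo $V_{i-1}$. Since $SU_i\neq\{0\}$, one of two things happens. Either some $e$ gives $\Gamma\ne0$ with $a=0$, or $S$ annihilates the first vector for every $e$ and some $a$ has $S\Xi a\ne0$. Both give (c).

**The instance.** Let $\theta$ be uniform on the unit sphere of $\mathbb R^{d_x+d_u}$. If $|x_s|>\eta$, use $w(y)=ye$, $p_y=0$ and $\Gamma=0$. In every block set
$$f_y(z)=y\,a^\top z+\chi_b\langle\Gamma,\theta\rangle\,p_y(z).$$
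This has mean zero over $y$. By (b), the value $f_y(z_{t_b})$ does not depend on $\theta$. Lemma 10 then shows, by induction over the blocks, that $\theta$ is independent of everything the controller observes. The controller's expected cost is $J(u)$.

Compare with $u^\tau$ for $\tau=-\varepsilon\theta$, and expand $p_y$ around $z^\star(y)$. After multiplication by $\langle\Gamma,\theta\rangle$, the terms of order zero and two are odd in $\theta$. They have mean zero. The comparator's expected cost is therefore
$$J(u^\tau)-\rho\varepsilon\sum_b\mathbb E\big[\chi_b^2\langle\Gamma,\theta\rangle^2\big].$$

Choose a constant $L$ so large that $|x^\star_{s_b}|\le\eta/2$ always. By (10) and Markov's inequality, $\sum_b\Pr(|x_{s_b}|>\eta)\le C\,\mathrm{Dev}$. Combining this with (c), (10) and (11) gives
$$\mathbb E[\mathrm{Regret}_T]\ge c\,\mathrm{Dev}+\rho\varepsilon\,(cN-C\,\mathrm{Dev})-C\varepsilon^2N-C.$$
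Taking $\varepsilon$ to be a small constant times $\rho$ gives $c\rho^2T-C$. For constant $\rho$ this is $\Omega(T)$.

In the LQ cases the constants do not depend on $\rho$, and the variation of the costs is at most $C\rho^2T$. Taking $\rho^2=cV/T$ gives $\Omega(V)$. ∎

### C.4 Polynomial rates: parts 3 and 4

Take $i=1$, $a=0$, a constant $\rho$, and a uniform sign $\theta$. Fix a unit vector $e\in\mathcal W$, and let $\ell(w)=e^\top w$. Write $p_b=Ax_{s_b}+Bu_{s_b}$, so that $x_{t_b}=p_b+w_{s_b}$. Choose $L=\Theta(\log T)$ so that the baseline has $|p_b^\star|\le1/T$. By (10),
$$\sum_b\mathbb E|p_b|^2\le C(\mathrm{Dev}+1).$$

Let $\mathbb P_\pm$ be the laws of the controller's history under $\theta=\pm1$. Let $\mathrm{TV}$ and $\mathrm{KL}$ be their total variation distance and KL divergence. For parameters with $\varepsilon\to0$ and $\varepsilon\sqrt N\to\infty$, each construction below will satisfy
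$$\mathbb E[\mathrm{Regret}_T]\ge c\,\mathrm{Dev}+\big(c-C\,\mathrm{TV}-o(1)\big)\varepsilon^2N,\qquad\mathrm{KL}\le C\varepsilon^2I_\varepsilon(\mathrm{Dev}+1), \tag{12}$$
with an explicit $I_\varepsilon$.

Choose $\varepsilon$ so that $\varepsilon^4I_\varepsilon N$ is a small constant. If $\mathrm{Dev}$ exceeds a large constant times $\varepsilon^2N$, the first inequality gives regret $\Omega(\varepsilon^2N)$. Otherwise $\mathrm{KL}$ is small, so $\mathrm{TV}$ is small by Pinsker's inequality. The regret is again $\Omega(\varepsilon^2N)$.

**Part 3: the instance.** Let $n$ be a unit normal to $\mathcal B$. Let $w_{s_b}=y$ be uniform on $\{y\in\mathcal W:|y|\le1,\ |e^\top y|\ge1/2\}$, and write $y_1=e^\top y$. The functions $y_1$ and $1/y_1$ are linearly independent. Hence some linear combination $\varphi$ of them satisfies
$$\mathbb E\varphi=0,\qquad\mathbb E[\varphi/y_1]=0,\qquad\mathbb E[\varphi y_1]=1.$$
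The adversary knows $\zeta=n^\top Ax_{s_b}=n^\top p_b$. Call the block *penalized* if $|\zeta|>\varepsilon^2$. Set
$$f_y=\begin{cases}\varphi\cdot\mathrm{sign}(\zeta)\,(e^\top x)(n^\top x)&\text{in a penalized block},\\ \varphi\cdot\theta\varepsilon\chi_b\,(e^\top x)\big(n^\top x-\zeta\,e^\top x/y_1\big)&\text{otherwise}.\end{cases}$$
Then $\mathbb Ef_y=0$. Since $n^\top y=0$, for any fixed $p$ we have, in the two cases respectively,
$$\mathbb E_yf_y(p+y)=\mathrm{sign}(\zeta)\,n^\top p\qquad\text{and}\qquad\mathbb E_yf_y(p+y)=\theta\varepsilon\chi_b(n^\top p-\zeta). \tag{13}$$

**Part 3: information.** A penalized block carries no information about $\theta$. In any other block, at the realized state $x=p_b+y$,
$$|f_y(x)|=\varepsilon\,\big|\varphi\,\chi_b\,\zeta\,(e^\top x)(e^\top p_b)/y_1\big|\le C\varepsilon|\zeta||x||p_b|.$$
By Lemma 10, its conditional KL divergence is at most $C\varepsilon^2|p_b|^2\,\mathbb E_y[\zeta^2/|x|^2]$. Let $p'$ be the projection of $p_b$ onto $\mathcal W$. Then $|x|^2\ge\zeta^2+|p'+y|^2$. Since $y$ has a bounded density,
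$$\mathbb E_y\frac{\zeta^2}{|x|^2}\le C\int_0^1\frac{\varepsilon^4}{\varepsilon^4+r^2}\,r^{k-1}dr\le CI_\varepsilon,\qquad I_\varepsilon=\begin{cases}\varepsilon^2&k=1,\\ \varepsilon^4\log(1/\varepsilon)&k\ge2.\end{cases}$$
The chain rule gives the second inequality of (12).

**Part 3: regret.** Let $N_p$ count the penalized blocks. By (10) and (13), the controller's expected cost exceeds the baseline's by at least
$$c\,\mathrm{Dev}+\rho\varepsilon^2\mathbb EN_p-\rho\varepsilon^3N-C. \tag{14}$$

Consider the two comparators $u^\tau$ with $\tau=\pm\kappa(n,0)$. On every sample path, the better one improves on the baseline by at least $\kappa|\Delta|-C\kappa^2N$. Here $\Delta$ is the derivative of the realized total cost of $u^{\kappa(n,0)}$ at $\kappa=0$. By (9),
$$\Delta=\sum_b\chi_b\big(2w_{s_b}^\top Pn+\rho\,n^\top\nabla_xq_b(z_{t_b}^\star)\big)+O(1).$$
The summands are bounded. By (13), their conditional means add up to $\rho(X+\theta\varepsilon Z)$, where
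$$X=\sum_{b\text{ penalized}}\chi_b\,\mathrm{sign}(\zeta),\qquad Z=\sum_{b\text{ not penalized}}\chi_b^2.$$
The remaining martingale has expected absolute value $O(\sqrt N)$.

Both $X$ and $Z$ are functions of the controller's history, and $(N-1-N_p)/4\le Z\le N$. Integrating $|X+\varepsilon Z|+|X-\varepsilon Z|\ge2\varepsilon Z$ against $\min(d\mathbb P_+,d\mathbb P_-)$ gives
$$\mathbb E|X+\theta\varepsilon Z|\ge\varepsilon(\mathbb EZ-N\,\mathrm{TV}).$$
The expected improvement over the baseline is thus at least
$$\kappa\rho\varepsilon\Big(\frac{N-1-\mathbb EN_p}4-N\,\mathrm{TV}\Big)-C\kappa\sqrt N-C\kappa^2N.$$
Take $\kappa$ to be a small constant times $\varepsilon$, and add (14). The total coefficient of $\mathbb EN_p$ is nonnegative, so the first inequality of (12) follows.

The resulting bound $\varepsilon^2N$ is $\Omega(N^{2/3})$ for $k=1$ and $\tilde\Omega(N^{3/4})$ for $k\ge2$. Since $N=\Theta(T/\log T)$, part 3 follows.

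**Part 4.** Let $n$ be any unit vector orthogonal to $e$, and let $w_{s_b}=ye$ for a uniform sign $y$. Use $f_y=\theta\varepsilon\chi_b\,y\,(n^\top x)(e^\top x)$ for LQ costs, and $f_y=\theta\varepsilon\chi_b\,n^\top x$ for tracking costs. Both instances can be drawn in advance.

In both, $\mathbb E_yf_y(p+ye)=\theta\varepsilon\chi_b\,n^\top p$ and $|f_y(z_{t_b})|\le C\varepsilon|p_b|\,\|\Phi(z_{t_b})\|$. For LQ costs, the latter bound uses $|x_{t_b}|\ge1/2$ when $|p_b|\le1/2$, and $|f_y(z)|\le\varepsilon|x|^2$ otherwise. So the second inequality of (12) holds with $I_\varepsilon=1$.

Take $\tau=-\kappa\theta(n,0)$, with $\kappa$ a small constant times $\varepsilon$. By (11), the expected cost of $u^\tau$ is at most $J(u^\star)-c\varepsilon^2N+C$. The controller's expected cost is $J(u)+\rho\varepsilon\,\mathbb E[\theta Z']$, where $Z'=\sum_b\chi_b\,n^\top p_b$. By Cauchy–Schwarz,
$$|\mathbb E[\theta Z']|\le\sqrt{\mathrm{TV}\cdot\mathbb EZ'^2}\le C\sqrt{\mathrm{TV}\cdot N(\mathrm{Dev}+1)}.$$
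Inequality (10) and the AM–GM inequality now give the first inequality of (12). The regret is $\Omega(\sqrt N)=\tilde\Omega(\sqrt T)$. ∎
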